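# SARAH is the transpose of SVRG: exact duality on quadratics and equal local rates at nondegenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Recursive gradient estimators such as SARAH are biased, and they are analysed separately from unbiased estimators such as SVRG. We show that the two kinds are dual. On every quadratic finite sum, the matrix computed by SARAH is the transpose of the matrix computed by SVRG on the reversed sample sequence. SARGE is related to SAGA in the same way. For twice continuously differentiable components, convex or not, and i.i.d. non-adaptive rounds of sampling, dual methods have exactly the same worst-case local rate at every stationary point with nonsingular Hessian. For $C^3$ components, under stability and nondegeneracy conditions, almost every convergent run attains this rate. For convex components under the restricted secant inequality, we derive local rates for last-iterate SARAH and SVRG with any epoch length, and a global rate for SARGE. Finally we show that the two last-iterate methods differ in their first epoch.

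**Keywords:** Stochastic optimization, variance reduction, duality, linear convergence rate, Lyapunov exponent

## 1 Introduction

Many learning tasks lead to the finite-sum problem

$$\min_{w\in\mathbb R^d}\quad P(w)\equiv\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is continuously differentiable and $n$ is large.

Variance-reduced methods for (1) fall into two groups. SAG [2], SAGA [3] and SVRG [4] compare a sampled gradient with its value at a stored point. We call them *anchored*. SARAH [5], its loopless forms L2S [6] and PAGE [7], and SARGE [8] accumulate gradient differences between consecutive iterates. We call them *recursive*.

The known bounds do not say which group is faster. For strongly convex problems, the rate constant in [5] is better than that in [4]. For non-convex problems, recursive estimators improve a factor $n^{2/3}$ [9] to $n^{1/2}$ [10]. Other bounds point the opposite way. Let $L$ be the smoothness constant and $\kappa$ the condition number. SARGE is analysed in [8] with step sizes of order $1/(L\sqrt n)$, while SAGA allows order $1/L$. The last-iterate method SVRG-I contracts the distance to the solution with epochs of length $O(\kappa^2)$ [11]. For its counterpart SARAH-I, the bound of Liu, Wang and Guo [1] needs length of order $\kappa^3$. They point out that the analysis of SVRG-I does not readily carry over.

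All of these are comparisons of upper bounds. We compare the methods themselves, on one and the same problem.

The closest earlier idea is the H-duality of Kim, Ozdaglar, Park and Ryu [12]. They reverse the step-size matrix of a deterministic method and turn certain proofs about function values into proofs about gradient norms. Duals of the Halpern iteration are studied under noise in [13, 14]. Transposing a linear algorithm by reversing it is a classical device [15], and Monte Carlo linear solvers have forward and adjoint forms [16]. Local rates of SAGA and SVRG are studied in [17]. To our knowledge, it has not been observed that reversal exchanges the two groups of gradient estimators.

**Contributions** The results are the following.

1) We pair SVRG with SARAH, SAGA with SARGE, and SAG with itself. On quadratics, paired methods compute transposed matrices along every sample path, with arbitrary importance weights and momentum (Theorem 1).
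2) For $C^2$ components and i.i.d. non-adaptive rounds, paired methods have the same worst-case local rate at any stationary point with nonsingular Hessian (Theorem 2).
3) For $C^3$ components, under stability and nondegeneracy conditions, this is the exact rate of almost every convergent run. If both methods converge and one reads the samples of the other backwards, the ratio of their errors is bounded in probability, uniformly in time (Theorem 3). Corollary 2 verifies the conditions in explicit parameter ranges, for a class containing regularized logistic regression.
4) For convex components under the restricted secant inequality, we bound the common local rate of SARAH-I and SVRG-I in the $C^2$ case. We also prove that SARGE converges globally with step sizes of order $1/L$ (Theorems 4 and 5). The epoch length $\kappa^3$ of [1] is shown to be necessary for halving the squared distance in one epoch (Theorem 6).

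**Organization** Section 2 describes the two families of methods. Sections 3 and 4 prove the duality for quadratic and non-quadratic problems. Section 5 treats convex problems, and Section 6 concludes.

## 2 The anchored and the recursive method

An *instruction* is a triple $\sigma=(\eta,\omega,R)$. It consists of a step size $\eta>0$, weights $\omega\in\mathbb R^n$, and a set $R\subseteq\{1,\dots,n\}$ of components to be refreshed. Both algorithms below read instructions $\sigma_t=(\eta_t,\omega_t,R_t)$, which do not depend on the iterates.

**Algorithm 1** The anchored method

> State: $z=(w,\phi^1,\dots,\phi^n)$. Standard start: $\phi_0^i=w_0$.
>
> **for** $t=0,1,\dots$ **do**
> 1. $v_t=\frac1n\sum_i\nabla f_i(\phi_t^i)+\sum_i\omega_t^i\big(\nabla f_i(w_t)-\nabla f_i(\phi_t^i)\big)$
> 2. $w_{t+1}=w_t-\eta_tv_t$
> 3. $\phi_{t+1}^i=w_t$ if $i\in R_t$, and $\phi^i_{t+1}=\phi_t^i$ otherwise

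**Algorithm 2** The recursive method

> State: $z=(w,\psi^1,\dots,\psi^n)$. Standard start: $\psi_0^i=\frac1n\nabla f_i(w_0)$.
>
> **for** $t=0,1,\dots$ **do**
> 1. $v_t=\sum_i\psi_t^i$
> 2. $w_{t+1}=w_t-\eta_tv_t$
> 3. $\bar\psi^i=\frac1n\nabla f_i(w_t)$ if $i\in R_t$, and $\bar\psi^i=\psi_t^i$ otherwise
> 4. $\psi_{t+1}^i=\bar\psi^i+\omega_t^i\big(\nabla f_i(w_{t+1})-\nabla f_i(w_t)\big)$

Algorithm 1 is essentially the memorization framework of [18]. Let $\mathbf 1_j$ be the $j$-th unit vector of $\mathbb R^n$, and let $Q=(q_1,\dots,q_n)$ be a positive sampling distribution. We name four choices of $(\omega,R)$:

$$\mathsf F=\Big(\tfrac1n(1,\dots,1),\{1,\dots,n\}\Big),\quad \mathsf S_j=\Big(\tfrac{\mathbf 1_j}{nq_j},\emptyset\Big),\quad \mathsf T_j=(\mathbf 1_j,\{j\}),\quad \mathsf G_j=\Big(\tfrac{\mathbf 1_j}{n},\{j\}\Big).$$

A *round* $\beta$ is a finite, possibly empty, string of instructions, and $\bar\beta$ is the reversed string. Substituting into the two algorithms gives Table 1.

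| Round $\beta$ | Algorithm 1 on $\beta$ | Algorithm 2 on $\bar\beta$ |
|---|---|---|
| $(\mathsf F,\mathsf S_{i_1},\dots,\mathsf S_{i_{m-1}})$, $i_t\sim Q$ | SVRG-I [11] | SARAH-I [1] |
| the same, with uniformly random length | SVRG [4] | SARAH [5] |
| $\mathsf F$ with probability $p$, otherwise $\mathsf S_j$, $j\sim Q$ | SVRG with geometric epochs | L2S [6], PAGE [7] |
| $\mathsf T_j$, $j$ uniform | SAGA [3] | SARGE [8] |
| $\mathsf G_j$, $j$ uniform | SAG [2] | SAG |

Table 1: Dual pairs

In the first three rows, Algorithm 2 only needs to store the sum of the $\psi^i$. In the fourth row it sets $\psi_{t+1}^j=\nabla f_j(w_{t+1})-(1-\frac1n)\nabla f_j(w_t)$, which is the table update of SARGE. The SARGE estimate is

$$v_{t+1}=\psi^j_{t+1}-\psi^j_t+\tfrac1n\textstyle\sum_i\psi_t^i+(1-\tfrac1n)v_t .$$

It equals $\sum_i\psi^i_{t+1}$ whenever $v_t=\sum_i\psi_t^i$, as we assume at initialization.

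Let $\chi_t^i=0$ if $i\in R_t$ and $\chi^i_t=1$ otherwise. With $u_t^i=w_t-\phi_t^i$, Algorithm 1 satisfies

$$v_t=\nabla P(w_t)+\sum_i\big(\omega_t^i-\tfrac1n\big)\big(\nabla f_i(w_t)-\nabla f_i(w_t-u_t^i)\big),\qquad u_{t+1}^i=\chi_t^iu_t^i+w_{t+1}-w_t.\tag{2}$$

With $e_t^i=\psi_t^i-\frac1n\nabla f_i(w_t)$, Algorithm 2 satisfies

$$v_t=\nabla P(w_t)+\sum_ie_t^i,\qquad e_{t+1}^i=\chi_t^ie_t^i+\big(\omega_t^i-\tfrac1n\big)\big(\nabla f_i(w_{t+1})-\nabla f_i(w_t)\big).\tag{3}$$

**Assumption 1** *Each $f_i$ is $C^2$, $\nabla P(w_*)=0$, and $H=\nabla^2P(w_*)$ is nonsingular.*

Write $H_i=\nabla^2f_i(w_*)$ and $B^i=(\omega^i-\frac1n)H_i$. The standard start at $w_*$ is a state $z_*$ that every instruction leaves fixed.

**Lemma 1** *Suppose that Assumption 1 holds. Use the local coordinates $(w-w_*,u^1,\dots,u^n)$ for Algorithm 1 and $(\nabla P(w),e^1,\dots,e^n)$ for Algorithm 2. Then the Jacobians at $z_*$ of one step with instruction $\sigma$ are, respectively, $J_\sigma$ and $J_\sigma^\top$, where*

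$$J_\sigma=\operatorname{diag}(I,\chi^1I,\dots,\chi^nI)-\eta\,(I,\dots,I)^\top(H,B^1,\dots,B^n).$$

*Proof* With $x=w-w_*$, the linearization of (2) is

$$v=Hx+\textstyle\sum_iB^iu^i,\qquad x^+=x-\eta v,\qquad u^{i+}=\chi^iu^i-\eta v.$$

With $g=\nabla P(w)$, the linearization of (3) is

$$v=g+\textstyle\sum_ie^i,\qquad g^+=g-\eta Hv,\qquad e^{i+}=\chi^ie^i-\eta B^iv.$$

The claim follows because $H$ and the $B^i$ are symmetric. ∎

## 3 Duality for Quadratic Optimization

In this section each $f_i$ is quadratic with Hessian $H_i$. We fix a horizon $T$ and allow the more general update

$$w_{t+1}=w_t-\sum_{s\le t}h_{ts}v_s,\qquad 0\le t<T,\tag{4}$$

with scalar coefficients $h_{ts}$ that may depend on the instructions. This covers momentum and iterate averaging. The reversed coefficients are $h'_{ts}=h_{T-1-s,\,T-1-t}$, as in [12].

**Theorem 1** *Suppose that all $f_i$ are quadratic. From standard starts, let Algorithm 1 with $\sigma_0,\dots,\sigma_{T-1}$ and $h$ produce $w_T$, and let Algorithm 2 with $\sigma_{T-1},\dots,\sigma_0$ and $h'$ produce $w_T'$. Then there is a matrix $M$, independent of the starting points, such that*

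$$w_T=w_0-M\nabla P(w_0),\qquad w_T'=w_0'-M^\top\nabla P(w_0').$$

*In particular, if $\nabla P(w_*)=0$ and $A=I-MH$, then*

$$w_T-w_*=A(w_0-w_*),\qquad\nabla P(w_T')=A^\top\nabla P(w_0').$$

*Proof* Put $\delta_t=w_{t+1}-w_t$ and $\chi^i_{s,t}=\prod_{s<r<t}\chi_r^i$. Unrolling (2) and (3) shows that both algorithms satisfy $v_t=\nabla P(w_0)+\sum_{s<t}K_{ts}\delta_s$, where

$$K_{ts}=H+\sum_i\chi^i_{s,t}B_t^i\ \ \text{(Algorithm 1)},\qquad K_{ts}=H+\sum_i\chi^i_{s,t}B_s^i\ \ \text{(Algorithm 2)}.\tag{5}$$

Regard $K$ and $h$ as $T\times T$ block matrices, and let $E$ be a column of $T$ identity blocks. Then $\delta=-hv$ and $v=E\nabla P(w_0)+K\delta$. Since $Kh$ is strictly lower triangular, we obtain

$$w_T-w_0=-M\nabla P(w_0),\qquad M=E^\top h(I+Kh)^{-1}E=E^\top(I+hK)^{-1}hE.$$

Let $Z$ reverse the order of the blocks, so that $Z^2=I$ and $ZE=E$. By (5) and the symmetry of the blocks, the kernel of the reversed run is $K'=ZK^\top Z$. Also $h'=Zh^\top Z$. Hence the matrix of that run is

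$$E^\top h'(I+K'h')^{-1}E=E^\top h^\top(I+K^\top h^\top)^{-1}E=M^\top.\qquad∎$$

For example, an epoch of SVRG-I with $m=3$ and uniform samples $a,b$ gives

$$M=3\eta I-\eta^2H_a-2\eta^2H_b+\eta^3H_bH_a.$$

SARAH-I with samples $b,a$ gives the same expression with $H_aH_b$ in place of $H_bH_a$.

**Corollary 1** *In Theorem 1 let $H\succ0$, let $P^*=\min P$, and let the instructions be random.*

1. *On every sample path, the supremum over $w_0\ne w_*$ of $(P(w_T)-P^*)/(P(w_0)-P^*)$ is the same for both methods.*
2. *If $w_0'=w_0$ and $H^{1/2}(w_0-w_*)$ has a rotation-invariant law independent of the instructions, then $P(w_T)$ and $P(w_T')$ have the same law.*
3. *If $\mathbb E\|w_T-w_*\|^2\le\varepsilon\|w_0-w_*\|^2$ for all $w_0$, then $\mathbb E\|\nabla P(w_T')\|^2\le d\varepsilon\|\nabla P(w_0')\|^2$ for all $w_0'$. The same holds with the two guarantees exchanged.*

*Proof* In the variable $y=H^{1/2}(w-w_*)$ we have $2(P-P^*)=\|y\|^2$. The two methods multiply $y$ by $I-H^{1/2}MH^{1/2}$ and by its transpose. These matrices have equal singular values, which proves 1 and 2. For 3, sum the hypothesis over an orthonormal basis to get $\mathbb E\|A\|_F^2\le d\varepsilon$, and use $\|A^\top\|_F=\|A\|_F$. ∎

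Thus, on quadratics, every linear rate in mean square passes from one family to the other, at the price of replacing $\log(1/\varepsilon)$ by $\log(d/\varepsilon)$.

## 4 Duality for Non-Quadratic Optimization

We return to the plain update $w_{t+1}=w_t-\eta_tv_t$. No convexity is needed in this section.

**Assumption 2** *The rounds $\beta_1,\beta_2,\dots$ are i.i.d. and take finitely many values. Algorithm 1 reads $\beta_1,\beta_2,\dots$ and Algorithm 2 reads $\bar\beta_1,\bar\beta_2,\dots$.*

The law within a round is arbitrary. It may involve mini-batches, random reshuffling or a step-size schedule. A decaying schedule for SVRG is paired with an increasing one for SARAH.

For either algorithm, let $\Phi_k$ map the initial state to the state $z_k$ after $k$ rounds. Let $J_\beta$ be the Jacobian at $z_*$ of round $\beta$ in Algorithm 1. By Lemma 1 there is a fixed nonsingular matrix $U$ such that

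$$\text{the Jacobian at } z_* \text{ of round }\bar\beta\text{ in Algorithm 2 is }U^{-1}J_\beta^\top U.\tag{6}$$

### 4.1 The worst-case local rate

We use the theorem of Furstenberg and Kesten [19]. If $\Pi_k$ is a product of $k$ i.i.d. bounded matrices, then $\frac1k\mathbb E\log\|\Pi_k\|$ has a limit in $[-\infty,\infty)$, and $\frac1k\log\|\Pi_k\|$ converges almost surely to this limit.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. There is a constant $\lambda\in[-\infty,\infty)$, the same for both algorithms, for which the following hold almost surely.*

1. *$\frac1k\log\|D\Phi_k(z_*)\|\to\lambda$.*
2. *Every run that converges to $z_*$ satisfies $\limsup_k\frac1k\log\|z_k-z_*\|\le\lambda$.*
3. *If $\lambda<0$, there is a radius $r>0$, depending on the rounds, such that*
$$\lim_{k\to\infty}\frac1k\log\sup_{0<\|z-z_*\|\le r}\frac{\|\Phi_k(z)-z_*\|}{\|z-z_*\|}=\lambda .$$

*Proof* By (6), the two Jacobians are $J_{\beta_k}\cdots J_{\beta_1}$ and $U^{-1}(J_{\beta_1}\cdots J_{\beta_k})^\top U$. The two products of $J$'s have the same law. Hence the Furstenberg–Kesten limits agree, which proves 1.

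Take $z_*=0$ and fix $\lambda'>\lambda$. Choose $N$ and $\varepsilon>0$ with $\mathbb E\log(\|D\Phi_N(0)\|+\varepsilon)<N\lambda'$. There are finitely many possible maps $\Phi_N$. So there is $r'>0$ such that all of them satisfy

$$\|\Phi_N(z)\|\le(\|D\Phi_N(0)\|+\varepsilon)\|z\|\qquad\text{for }\|z\|\le r'.$$

Let $X_j\ge\varepsilon$ be this factor for the $j$-th group of $N$ rounds. By the law of large numbers, almost surely $X_1\cdots X_j\le Ce^{jN\lambda'}$ for all $j$ and some $C\ge1$. Near $0$, fewer than $N$ further rounds increase the norm by at most a constant factor. A convergent run eventually stays in the ball of radius $r'$, so its upper rate is at most $\lambda'$. Letting $\lambda'\downarrow\lambda$ along a sequence proves 2.

For 3, take $\lambda'<0$ and $r=r'/C$. By induction, $\|\Phi_{jN}(z)\|\le Ce^{jN\lambda'}\|z\|$ whenever $\|z\|\le r$. These runs enter every smaller ball uniformly. The same argument therefore applies to them for every $\lambda'>\lambda$, which gives the upper bound. The lower bound follows from 1, because the supremum is at least $\|D\Phi_k(0)\|$. ∎

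On a given problem, SARAH-I and SVRG-I thus share one function $\lambda(\eta,m,Q)$. The step size, epoch length and sampling distribution that give the best local rate are the same for both.

We speak of *epoch methods* when every nonempty round begins with $\mathsf F$, as in the first two rows of Table 1. From a standard start, the iterate $\tilde w_k$ at the end of a round then depends only on $\tilde w_{k-1}$ and that round. For epoch methods we take the state to be $\tilde w_k$ alone.

This reduction preserves (6) and $\lambda$. Let $A_\beta$ be the upper left block of the matrix of round $\beta$ in the coordinates of Lemma 1. The reduced Jacobians are $A_\beta$ and $H^{-1}A_\beta^\top H$. The matrix $J_{\mathsf F}$ vanishes outside its first block column. So, in these coordinates and after deleting empty rounds,

$$\|A_{\beta_k}\cdots A_{\beta_1}\|\le\|J_{\beta_k}\cdots J_{\beta_1}\|\le\|J_{\beta_k}\|\,\|A_{\beta_{k-1}}\cdots A_{\beta_1}\|.$$

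### 4.2 The rate of a typical run

Theorem 2 leaves open whether typical runs of one method are faster than the worst case. To exclude this we use Oseledets' theorem [20] in the following form. Let $\Pi_k=A_k\cdots A_1$ be a product of i.i.d. nonsingular matrices taking finitely many values. Then almost surely there are a basis $(b_a)$ and real numbers $\lambda_a$ such that

$$\tfrac1k\log\|\Pi_kb_a\|\to\lambda_a,\qquad\tfrac1k\log|\det\Pi_k|\to\textstyle\sum_a\lambda_a.\tag{7}$$

The next lemma is in the spirit of Ruelle's perturbation theory [21].

**Lemma 2** *Let $\Psi_1,\Psi_2,\dots$ belong to a finite family of $C^2$ maps of $\mathbb R^s$ that fix $0$. Suppose that the matrices $A_k=D\Psi_k(0)$ are nonsingular and satisfy (7) with $\lambda=\max_a\lambda_a<0$. Put $\Phi_k=\Psi_k\circ\dots\circ\Psi_1$. Then there is $r>0$ such that, for all $k$ and all $\tau>0$,*

$$\sup_{\|z\|\le r}\|\Phi_k(z)\|\le\tfrac32r\|\Pi_k\|,\qquad\operatorname{vol}\big\{\|z\|\le r:\|\Phi_k(z)\|\le\tau\|\Pi_k\|\big\}\le4\tau(2r)^{s-1}.\tag{8}$$

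*Proof* Write $\Pi_{k,j}=A_k\cdots A_{j+1}$. Fix $\varepsilon>0$ smaller than $|\lambda|/4$ and than every positive gap $\lambda-\lambda_a$. Constants $C$ below do not depend on $j$ or $k$. By (7), $\|\Pi_k\|=e^{\lambda k+o(k)}$.

Let $V_j$ have the unit columns $\Pi_jb_a/\|\Pi_jb_a\|$. By (7), $|\det V_j|=e^{o(j)}$, so Cramer's rule gives $\|V_j^{-1}\|\le Ce^{\varepsilon j}$. For $k\ge j$ we have

$$\|\Pi_kb_a\|/\|\Pi_k\|\le Ce^{(\lambda_a-\lambda+\varepsilon)j}.$$

Indeed, if $\lambda_a=\lambda$, the left side is at most $\|b_a\|$. If $\lambda_a<\lambda$, it is at most $Ce^{(\lambda_a-\lambda+\varepsilon)k}$, which decreases in $k$. Consequently

$$\|\Pi_{k,j}\|\le\|V_j^{-1}\|\sum_a\frac{\|\Pi_kb_a\|}{\|\Pi_jb_a\|}\le Ce^{(-\lambda+3\varepsilon)j}\|\Pi_k\|.$$

Since $\|\Pi_j\|^2\le Ce^{(2\lambda+\varepsilon)j}$, it follows that

$$\Gamma:=\sup_k\frac1{\|\Pi_k\|}\sum_{j<k}\|\Pi_{k,j+1}\|\,\|\Pi_j\|^2<\infty.$$

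Let $\ell$ satisfy $\|D\Psi_k(z)-A_k\|\le\ell\|z\|$ for all $k$ and $\|z\|\le1$. Choose $r$ with $\frac32r\sup_j\|\Pi_j\|\le1$ and $\frac94\ell r\Gamma\le\frac12$. We claim that

$$\|D\Phi_k(z)-\Pi_k\|\le\tfrac12\|\Pi_k\|\qquad\text{for }\|z\|\le r.\tag{9}$$

Suppose that (9) holds for all $j<k$. Then $\|D\Phi_j(z)\|\le\frac32\|\Pi_j\|$ and $\|\Phi_j(z)\|\le\frac32r\|\Pi_j\|\le1$. The identity

$$D\Phi_k(z)-\Pi_k=\sum_{j<k}\Pi_{k,j+1}\big(D\Psi_{j+1}(\Phi_j(z))-A_{j+1}\big)D\Phi_j(z)$$

bounds the left side of (9) by $\frac94\ell r\Gamma\|\Pi_k\|$. This proves (9), and with it the first part of (8).

Now take unit vectors $x,y$ with $y^\top\Pi_kx=\|\Pi_k\|$. By (9), $y^\top\Phi_k$ has slope at least $\frac12\|\Pi_k\|$ along every chord of the ball in direction $x$. So the set in (8) meets each chord in length at most $4\tau$. Fubini's theorem completes the proof. ∎

We call the rounds *nondegenerate* if, for both algorithms, the state map of every possible round has a nonsingular Jacobian at $z_*$ and at almost every state.

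For epoch methods with real-analytic components and a constant step size $\eta$, this holds for all but finitely many $\eta$. Indeed, $\det A_\beta$ is a polynomial in $\eta$ that equals $1$ at $\eta=0$. Where it is nonzero, both Jacobian determinants are nonzero analytic functions of the state, and so they vanish only on null sets.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold, each $f_i$ is $C^3$, the rounds are nondegenerate, and $\lambda<0$. Let each initial state have a density and be independent of the rounds.*

1. *For both algorithms, almost surely on the event $z_k\to z_*$,*
$$\lim_{k\to\infty}\tfrac1k\log\|z_k-z_*\|=\lambda.$$
2. *Suppose that both algorithms converge to $z_*$ almost surely. Let $\mathcal E_k$ be the error $\|z_k-z_*\|$ of Algorithm 1 after $\beta_1,\dots,\beta_k$. Let $\mathcal E_k'$ be the error of Algorithm 2 after the same instructions in reverse order, that is, after $\bar\beta_k,\dots,\bar\beta_1$. Then*
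$$\lim_{C\to\infty}\ \sup_k\ \Pr\big(\mathcal E_k/\mathcal E_k'\notin[1/C,\,C]\big)=0.$$

*Proof* Consider either algorithm and take $z_*=0$. Put $\Pi_k=D\Phi_k(0)$ and $Y_k=\|z_k\|/\|\Pi_k\|$.

Let $r_j$ be the largest radius in $(0,1]$ for which (9) holds for all $k$ when the first $j$ rounds are deleted. By the proof of Lemma 2, the $r_j$ are almost surely positive. They are identically distributed, so Fatou's lemma gives $\Pr(\limsup_j r_j\ge\varepsilon)\ge\Pr(r_0\ge\varepsilon)$ for every $\varepsilon>0$. Hence $\limsup_jr_j>0$ almost surely. The event of convergence is therefore the union of the events $\Omega_j=\{\|z_j\|\le r_j\}$.

Condition on the rounds. A $C^1$ map whose Jacobian is nonsingular almost everywhere pulls null sets back to null sets. Thus each $z_j$ has a density. For fixed $j$, the ratio $\|\Pi_{k,j}\|/\|\Pi_k\|$ stays between two positive constants. Applying (8) from time $j$ gives three facts on $\Omega_j$.

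- The sequence $Y_k$ is bounded above.
- Almost surely $Y_k\ge k^{-3}$ for all large $k$. This follows by taking $\tau=k^{-2}$ in (8) and applying the Borel–Cantelli lemma to Lebesgue measure.
- As $\tau\to0$, the probability of $\Omega_j\cap\{Y_k\le\tau\}$ tends to $0$ uniformly in $k\ge j$. This follows from (8) because $z_j$ has a density.

The first two facts and Theorem 2 prove part 1.

For part 2, finitely many of the $\Omega_j$ cover all but an arbitrarily small probability, and each $\log Y_k$ is almost surely finite. By the first and third facts, the family $(\log Y_k)_k$ is tight conditionally on the rounds. By dominated convergence it is also tight unconditionally.

This holds for both algorithms. Moreover $(\bar\beta_k,\dots,\bar\beta_1)$ has the same law as $(\bar\beta_1,\dots,\bar\beta_k)$. Let $\Pi_k$ now refer to Algorithm 1. By (6), the Jacobian of the reversed run is $U^{-1}\Pi_k^\top U$. Hence both $\log(\mathcal E_k/\|\Pi_k\|)$ and $\log(\mathcal E_k'/\|U^{-1}\Pi_k^\top U\|)$ are tight. The two denominators agree up to the factor $\|U\|\|U^{-1}\|$. ∎

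Part 2 is much stronger than equality of rates. For epoch methods with $d=1$, the quantity $\log|\Pi_k|$ is a random walk. Unless its steps are constant, even two independent runs of the *same* method fail to have an error ratio bounded in probability.

## 5 Consequences for Convex Optimization

We now adopt the non-strongly convex setting of [1]. Let $W^*$ be the set of minimizers and $w^{proj}$ the projection of $w$ onto it.

**Assumption 3** *Each $f_i$ is convex with $L_i$-Lipschitz gradient, $P$ is not constant, and $W^*\ne\emptyset$. The restricted secant inequality (RSI) holds with some $\nu>0$:*

$$\nabla P(w)^\top(w-w^{proj})\ge\nu\|w-w^{proj}\|^2\qquad\text{for all }w.$$

RSI and convexity give

$$\nu\|w-w^{proj}\|\le\|\nabla P(w)\|,\qquad\nu(P(w)-P^*)\le\|\nabla P(w)\|^2.\tag{10}$$

### 5.1 The common rate of SARAH-I and SVRG-I

The next lemma brings RSI within the scope of Section 4. Related descriptions of the solution set appear in [22].

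**Lemma 3** *Suppose that Assumption 3 holds and each $f_i$ is $C^2$. Then $W^*$ is a translate of a subspace $\mathcal N$. From a standard start, both algorithms act as on a problem posed on $w_0+\mathcal N^\perp$. That problem has convex $L_i$-smooth $C^2$ components and the unique minimizer $w_*=w_0^{proj}$, at which $H\succeq\nu I$.*

*Proof* Let $\mathcal N$ be the direction space of the affine hull of the closed convex set $W^*$. The gradient vanishes on $W^*$, so $\nabla^2P(w)$ annihilates $\mathcal N$ for each $w\in W^*$.

Take $y\notin W^*$ and put $w=y^{proj}$ and $u=y-w$. The points $w+tu$ with $t>0$ project onto $w$. Applying RSI and letting $t\to0$ gives $u^\top\nabla^2P(w)u\ge\nu\|u\|^2$, so $u\notin\mathcal N$. Hence $W^*$ equals its affine hull. The same inequality shows that the Hessian at any point of $W^*$ is at least $\nu I$ on $\mathcal N^\perp$.

Subtract from each $f_i$ its tangent at $w_*$. The gradients of these tangents sum to zero, so the iterates do not change. The new components are convex and nonnegative, and their average is $P-P^*$. They therefore vanish on $W^*$. A finite convex function that is constant on a line is constant on each parallel line. So all their gradients lie in $\mathcal N^\perp$. ∎

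**Theorem 4** *Suppose that Assumption 3 holds and each $f_i$ is $C^2$. Let $L_Q=\max_iL_i/(nq_i)$, $\eta<1/L_Q$ and $\theta=\eta L_Q/(2-\eta L_Q)$. For every $m\ge1$, the common exponent of SARAH-I and SVRG-I on the problem of Lemma 3 satisfies*

$$e^{2\lambda}\le\theta+(1-\theta)(1-\eta\nu)^{2m}<1.$$

*Proof* By Theorem 2 it suffices to treat SARAH-I on the quadratics with Hessians $H_i$. Put $\hat H_t=H_{i_t}/(nq_{i_t})$ and $G=I-\eta H$. Let $g$ and $g^+$ be the gradients at the start and the end of an epoch. Then

$$v_t=Gv_{t-1}+\zeta_t,\qquad\zeta_t=-\eta(\hat H_t-H)v_{t-1},$$

and the $\zeta_t$ are martingale differences. Summing geometric series in $g^+=g-\eta H\sum_{t<m}v_t$ gives

$$g^+=G^mg-\sum_{t=1}^{m-1}(I-G^{m-t})\zeta_t.\tag{11}$$

Since $0\preceq\hat H_t\preceq L_QI$, we have $\|v_t-v_{t-1}\|^2\le\theta(\|v_{t-1}\|^2-\|v_t\|^2)$, as in [5, 1]. Therefore

$$\sum_t\mathbb E\|\zeta_t\|^2\le\sum_t\mathbb E\|v_t-v_{t-1}\|^2\le\theta\|g\|^2.$$

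Let $W=(I-G^{2m})^{-1}$ and $\|g\|_W^2=g^\top Wg$. Because $0\preceq G\preceq(1-\eta\nu)I$, we have $G^mWG^m=W-I$ and $(I-G^j)W(I-G^j)\preceq I$ for $j\le m$. So (11) yields

$$\mathbb E\|g^+\|_W^2\le\|g\|_W^2-(1-\theta)\|g\|^2\le\big[\theta+(1-\theta)(1-\eta\nu)^{2m}\big]\|g\|_W^2.$$

Iterate this bound, sum it over a basis of initial vectors, and apply Jensen's inequality. ∎

With $\eta=1/(2L_Q)$ and $m=\lceil L_Q/\nu\rceil$ we get $e^{2\lambda}<0.6$. Every convergent run of either method then needs $O((n+L_Q/\nu)\log(1/\varepsilon))$ component gradients as $\varepsilon\to0$, almost surely. For SVRG-I this conclusion is obtained entirely through the duality.

### 5.2 Global convergence

The duality suggests that SARGE should converge globally with step sizes of the order allowed for SAGA. We confirm this for a class containing SARGE and PAGE. The proof follows the pattern of the analysis of PAGE in [23], with an extra term for the table.

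**Theorem 5** *Suppose that Assumption 3 holds. Let Algorithm 2 read i.i.d. instructions with constant step size $\eta\le1/(61L_Q)$, where now $L_Q$ is any constant such that*

$$\omega^i\ge0,\qquad\mathbb E\,\omega^i=\tfrac1n,\qquad\textstyle\sum_i\omega^iL_i\le L_Q.$$

*Suppose that $\Pr(i\in R)=p>0$ for all $i$, and that $\Pr(i,j\in R)$ is the same for all $i\ne j$. Put $e=\sum_ie^i$, $S=\sum_i\|e^i\|^2$ and*

$$\mathcal V=\frac{4p}\eta\big(P(w)-P^*\big)+\|v\|^2+8\|e\|^2+32S.$$

*Then, from any initial state, $\mathbb E\,\mathcal V_t\le\big(1-\min\{\eta\nu/4,\,p/16\}\big)^t\,\mathcal V_0$.*

*Proof* Condition on the current state, which determines $w^+=w-\eta v$. Put

$$g=\nabla P(w),\quad\Delta_i=\nabla f_i(w^+)-\nabla f_i(w),\quad\hat\Delta=\sum_i\omega^i\Delta_i,\quad\mathcal D=-\eta L_Q\,v^\top\mathbb E\hat\Delta.$$

Cocoercivity of the gradients of $\sum_i\omega^if_i$ and of each $f_i$ gives

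$$\mathbb E\|\hat\Delta\|^2\le\mathcal D,\qquad\sum_i\mathbb E\|\omega^i\Delta_i\|^2\le\mathcal D.$$

By (3), $e^{i+}=e^i-\rho^i+\zeta^i$, where $\rho^i=(1-\chi^i)e^i$ and $\zeta^i=(\omega^i-\frac1n)\Delta_i$ has mean zero. Let $\rho=\sum_i\rho^i$ and $p_2=\Pr(i,j\in R)\le p$. Then

$$\mathbb E\rho=pe,\qquad\mathbb E\|\rho\|^2=p_2\|e\|^2+(p-p_2)S\le p(\|e\|^2+S).$$

Expanding squares and using $\|\zeta-\rho\|^2\le3\|\zeta\|^2+\frac32\|\rho\|^2$, we obtain

$$\mathbb ES^+\le\big(1-\tfrac p2\big)S+3\mathcal D,\qquad\mathbb E\|e^+\|^2\le\big(1-\tfrac p2\big)\|e\|^2+\tfrac{3p}2S+3\mathcal D.$$

Next, $v^+=v+\hat\Delta-\rho$ and $-2v^\top e=\|g\|^2-\|v\|^2-\|e\|^2$. Hence

$$\mathbb E\|v^+\|^2\le(1-p)\|v\|^2+p\|g\|^2+p\|e\|^2+2pS+\Big(2-\frac2{\eta L_Q}\Big)\mathcal D.$$

Finally, $P$ is $L_Q$-smooth, so $P(w^+)\le P(w)-\frac\eta2\|g\|^2+\frac\eta2\|e\|^2$. Adding the four bounds with the weights in $\mathcal V$ gives

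$$\mathbb E\,\mathcal V^+\le\mathcal V-p\big(\|g\|^2+\|v\|^2+\|e\|^2+2S\big)+\Big(122-\frac2{\eta L_Q}\Big)\mathcal D.$$

The last term is nonpositive, and (10) completes the proof. ∎

For SARGE we have $p=1/n$ and $L_Q=L:=\max_iL_i$. Its complexity under RSI is therefore of order $n+L/\nu$ times a logarithm.

We can now remove the convergence hypotheses from Theorem 3.

**Corollary 2** *Suppose that each $f_i$ is convex and $L$-smooth, $P$ is $\mu$-strongly convex, and sampling is uniform. Let the initial states have densities and be independent of the rounds. In each case below, both methods converge almost surely, and both conclusions of Theorem 3 hold.*

1. *SVRG and SARAH, with epoch length uniform on $\{0,\dots,m-1\}$, $\eta\le1/(10L)$ and $m\ge2/(\mu\eta)$.*
2. *SVRG-I and SARAH-I, with $\eta\le\mu^2/(16L^3)$ and $m\ge1/(\mu\eta)$.*
3. *SAGA and SARGE, with $\eta\le1/(61L)$.*

*In cases 1 and 2 the $f_i$ are assumed real-analytic, and for each $m$ finitely many values of $\eta$ are excluded. In case 3 the $f_i$ are assumed $C^3$ and strongly convex, and $n\ge2$.*

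*Proof* In case 1, one epoch multiplies the expected objective gap of SVRG [4], and the expected squared gradient norm of SARAH [5], by at most

$$\frac1{\mu\eta(1-2L\eta)m}+\frac{2L\eta}{1-2L\eta}\qquad\text{and}\qquad\frac1{\mu\eta m}+\frac{\eta L}{2-\eta L},$$

respectively. Both are less than $1$.

In case 2, one epoch multiplies the expected squared distance of SVRG-I [11] and of SARAH-I [1, Theorem 2] by at most

$$\big(1-2\eta\mu(1-\eta L)\big)^m+\frac{4\eta L^2}{\mu(1-\eta L)}\qquad\text{and}\qquad(1-2\mu\eta)^m+\frac{\eta^{1/2}L^{3/2}}\mu+\frac{\eta L^3}{\mu^2}+\frac{\eta L^2}{2\mu},\tag{12}$$

respectively. Both are less than $1/2$.

In case 3, for $\eta\le1/(6L)$ a SAGA step contracts the expectation of

$$\|w-w_*\|^2+4\eta^2\sum_i\|\nabla f_i(\phi^i)-\nabla f_i(w_*)\|^2$$

by the factor $1-\min\{\eta\mu,1/(2n)\}$ [24]. Theorem 5 covers SARGE.

These bounds give almost sure convergence of the states. Applied to the quadratics with Hessians $H_i$, they also give $\lambda<0$.

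Nondegeneracy in cases 1 and 2 was shown before Theorem 3. A SAGA step maps $(w,\phi^j)$ to $(w^+,w)$, and $\partial w^+/\partial\phi^j=\eta(1-\frac1n)\nabla^2f_j(\phi^j)$ is nonsingular. A SARGE step is the composition

$$(w,\psi^j)\mapsto(w,w^+)\mapsto\big(w^+,\nabla f_j(w^+)-(1-\tfrac1n)\nabla f_j(w)\big),$$

and both maps have nonsingular Jacobians. ∎

### 5.3 The first epoch

Equal rates do not imply equal transients, since $\mathbb E[A^\top A]$ and $\mathbb E[AA^\top]$ can have different norms. By (12), with $\kappa=L/\mu$, one epoch halves the expected squared distance with $m=O(\kappa^2)$ for SVRG-I and with $m=O(\kappa^3)$ for SARAH-I. The second exponent cannot be improved.

**Theorem 6** *For every even $\kappa\ge8$ there is a least-squares problem with $L=1$ and $\mu=1/\kappa$ that has the following property. If SARAH-I with uniform sampling and $\eta\le1$ satisfies $\mathbb E\|\tilde w_1-w_*\|^2\le\frac12\|\tilde w_0-w_*\|^2$ for all $\tilde w_0$, then $m\ge\kappa^3/12544$.*

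*Proof* Take coordinates $w^{(0)},\dots,w^{(\kappa/2)}$ and the $\kappa$ components

$$\tfrac14\big(w^{(0)}\pm w^{(j)}\big)^2,\qquad1\le j\le\kappa/2.$$

Then $w_*=0$ and $H=\operatorname{diag}(\frac12,\frac1\kappa,\dots,\frac1\kappa)$.

First start from the unit vector of coordinate 1. By (11), $\mathbb E\tilde w_1=G^m\tilde w_0$, so the hypothesis forces $(1-\eta/\kappa)^{2m}\le\frac12$. Bernoulli's inequality gives $m\ge\kappa/(4\eta)\ge2/\eta$.

Now start from the unit vector of coordinate 0. Let $\zeta_t^\circ$ be $\zeta_t$ with coordinate 0 deleted. Averaging over the random sign shows that

$$\mathbb E\|\zeta_t^\circ\|^2\ge\frac{\eta^2}4\,\mathbb E\big(v_{t-1}^{(0)}\big)^2\ge\frac{\eta^2}{16}\Big(1-\frac\eta2\Big)^{2(t-1)}.$$

There are at least $1/(2\eta)$ indices with $1\le t\le1/\eta$. For each of them the right side is at least $\eta^2/64$. Also $t\le m/2$, so that $1-(1-\eta/\kappa)^{m-t}\ge1-2^{-1/4}>1/7$.

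Since $\tilde w_1=H^{-1}g^+$ and the $\zeta^\circ_t$ are martingale differences, (11) gives

$$\frac12\ge\mathbb E\|\tilde w_1\|^2\ge\kappa^2\cdot\frac1{49}\cdot\frac1{2\eta}\cdot\frac{\eta^2}{64}.$$

Thus $\eta\le3136/\kappa^2$, and $m\ge\kappa/(4\eta)\ge\kappa^3/12544$. ∎

## 6 Conclusion

We have shown that reversing time exchanges anchored and recursive variance reduction. On quadratics, dual methods compute transposed matrices along every sample path. For $C^2$ sums with i.i.d. non-adaptive rounds, they have the same worst-case local rate at a stationary point with nonsingular Hessian. Under the hypotheses of Theorem 3, typical runs attain that rate. In these settings, the choice between SARAH and SVRG affects the transient and the cost of a step, but not the rate per epoch.

The duality does not equate global worst-case guarantees, as Theorem 6 shows. It also does not cover step sizes computed from the iterates, such as the Barzilai–Borwein steps of [1, 11], because these cannot be read backwards.
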